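\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Lipschitz responses at calm local minimax points:\\ optimality conditions and undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At a calm local minimax point, the maximizer can answer each small move of the minimizer by a move of proportional size. We ask whether one Lipschitz, or merely continuous, function can supply all these answers. For smooth problems with coupled inequality constraints, we prove that a Lipschitz response with second-order growth exists exactly when the inner direction in the second-order sufficient condition of Ma and Ye can be chosen continuously. Without continuity, their condition yields $n$ Lipschitz responses that succeed jointly, where $n$ is the number of outer variables, and this number is sharp. With $m$ inner variables and rational polynomial data, the existence of a single such response is algorithmically decidable if and only if $\min\{n,m\}\le 2$. Undecidability already occurs for one fixed quadratic objective in $3+3$ variables with linear constraints, at points known to be calm local minimax points.

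\medskip\noindent{\bf Key words.}\quad Minimax problem, Coupled constraints, Calmness, Lipschitz selection, Second-order optimality condition, Undecidability
\end{abstract}

\section{Introduction}
This paper concerns the couple-constrained problem
\begin{equation}\label{mm}\tag{Min-Max}
\min_{x\in X}\max_{y\in Y(x)} f(x,y),
\end{equation}
where
$$X:=\{x\in\R^n\mid \phi(x)\le 0\},\qquad Y(x):=\{y\in\R^m\mid\varphi(x,y)\le 0\},$$
and $f$, $\phi=(\phi_1,\dots,\phi_p)$ and $\varphi=(\varphi_1,\dots,\varphi_q)$ are twice continuously differentiable.

Local minimax points were defined by Jin et al.\ \cite{JNJ} and, for coupled constraints, by Dai and Zhang \cite{DZ}. The calm ones were singled out by Ma et al.\ \cite{MYYZ} and studied for \eqref{mm} by Ma and Ye \cite{MY}. A feasible pair $(\bar x,\bar y)$ is a calm local minimax point when $\bar y$ locally maximizes $f(\bar x,\cdot)$ on $Y(\bar x)$ and, for some $\kappa>0$, each $x\in X$ near $\bar x$ has an answer $y(x)\in Y(x)$ with
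\begin{equation}\label{calm}
f(x,y(x))\ge f(\bar x,\bar y),\qquad \|y(x)-\bar y\|\le\kappa\|x-\bar x\|.
\end{equation}
This compares $y(x)$ only with $\bar y$. It allows the answer to jump between neighbouring values of $x$, so a maximizer who tracks the minimizer, as in ridge-following methods \cite{WZB}, may be unable to use it. We therefore ask:
\begin{quote}
\emph{When can $y(\cdot)$ in \eqref{calm} be chosen Lipschitz, or at least continuous, and can this be determined from the data?}
\end{quote}

The familiar answers come from regularity of the exact inner maximizer. It is smooth under the Jacobian uniqueness conditions \cite{DZ}, and Lipschitz under strong regularity \cite{Rob80}. Under the Mangasarian--Fromovitz constraint qualification (MFCQ), it may fail to be Lipschitz even for a strongly concave inner problem \cite{Rob82}. However, \eqref{calm} does not require exact maximization, so these results leave our question open.

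The second-order condition of \cite{MY} suggests where to look. Let
$$L(x,y,\alpha,\beta):=f(x,y)+\alpha^T\phi(x)-\beta^T\varphi(x,y).$$
The sufficient condition in \cite[Theorem 5.2(b)]{MY} asks that each nonzero outer critical direction $u$ have an inner critical direction $h$ with
\begin{equation}\label{intro}
\min_\beta\max_\alpha\ \nabla^2_{(x,y)}L(\bar x,\bar y,\alpha,\beta)((u,h),(u,h))>0,
\end{equation}
where the multiplier sets are recalled in Section \ref{sec2}. For a negative definite inner Hessian, \cite[Corollary 5.2]{MY} gives a formula for $h$. Our question turns out to be whether $h$ can depend continuously on $u$ in general.

We prove the following under the constraint qualifications of \cite[Theorem 5.2]{MY}.
\begin{itemize}
\item A Lipschitz response with second-order growth exists if and only if the first-order condition holds and \eqref{intro} has a continuous solution $h(u)$ (Theorem \ref{nogap}). Neither the multipliers nor the inner maximizer need be unique.
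\item If \eqref{intro} is only solvable pointwise, then the best of $n$ Lipschitz responses gives second-order growth (Theorem \ref{many}). Fewer than $n$ continuous responses may not suffice, even for $m=2$ (Proposition \ref{sharp}).
\item For rational polynomial data, the existence of one Lipschitz response with growth is decidable if and only if $\min\{n,m\}\le2$ (Theorem \ref{dich}). It is undecidable for $X=\R^3$, $f=\|x\|^2+y_1^2+y_2^2-y_3^2$ and linear $\varphi$, and so is the existence of a continuous response. In these problems \eqref{calm} holds with $\kappa=5$, while the best Lipschitz constant, when finite, has no computable bound (Theorem \ref{undec}).
\end{itemize}
By contrast, calm local minimax optimality of polynomial problems is always decidable, since \eqref{calm} can be written as a first-order sentence over the reals. Thus calmness cannot be strengthened to Lipschitz continuity without losing every algorithmically checkable characterization.

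Recent algorithms converge to nondegenerate calm local minimax points \cite{HS} and to general local minimax points \cite{CCKT} of unconstrained problems. The latter paper also proves an impossibility theorem, which concerns basins of attraction of non-calm points of $C^\infty$ games. Computing the Lipschitz constant of the solution map of a parametric quadratic program is NP-hard \cite{LLY}. The closest precedents for our undecidability result are topological: extension of continuous maps \cite{CKMVW} and solvability of three-processor tasks \cite{GK}, the latter through the word problem for groups. At our threshold the maximizer effectively moves in planar domains, whose fundamental groups are free, so the word problem in these domains gives no hardness. We use braids instead, combining Mihailova's subgroups \cite{Mih} with counting quasimorphisms in the manner of Brooks \cite{Bro}.

Section \ref{sec2} collects preliminaries, and Section \ref{sec3} defines responses. Section \ref{sec4} proves the optimality conditions. Section \ref{sec5} contains the constructions with linear constraints, Section \ref{sec6} determines the decidable dimensions, and Section \ref{sec7} concludes.

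\section{Notations and Preliminaries}\label{sec2}
{\bf Notations:} Norms are Euclidean, $\B$ is the closed unit ball, $\Sp^{n-1}$ is the unit sphere of $\R^n$, and $\mathbf 1$ is the vector of ones. For $U\subseteq S\times\R^r$, the fibre over $u$ is $U_u:=\{w\mid(u,w)\in U\}$. A \emph{section} of $U$ is a continuous map $w:S\to\R^r$ with $w(u)\in U_u$ for all $u$. We use without comment that a Lipschitz map from a subset of $\R^n$ to $\R^m$ has a Lipschitz extension to $\R^n$.

\begin{assumption}\label{ass}
The pair $(\bar x,\bar y)$ is feasible, and:
\begin{itemize}
\item[(i)] the metric subregularity constraint qualification (MSCQ) holds at $\bar x$, i.e., $\dist(x,X)=O(\dist(\phi(x),\R^p_-))$ for $x$ near $\bar x$;
\item[(ii)] MFCQ holds for $\varphi(\bar x,\cdot)\le0$ at $\bar y$;
\item[(iii)] $\bar y$ is a local maximizer of $f(\bar x,\cdot)$ on $Y(\bar x)$.
\end{itemize}
\end{assumption}

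This assumption is in force throughout. After translating and discarding inactive constraints, we have $(\bar x,\bar y)=(0,0)$, and $f,\phi,\varphi$ vanish there. Derivatives without an argument are taken at the origin. Put
$$a:=\nabla_xf,\quad b:=\nabla_yf,\quad A:=\nabla_x\varphi,\quad B:=\nabla_y\varphi,\quad g_\beta:=a-A^T\beta,$$
and $L_{\max}(x,y,\beta):=f(x,y)-\beta^T\varphi(x,y)$. By (ii) there is $e\ne0$ with $Be\le-\mathbf 1$. By (ii) and (iii), the set $\Lambda:=\{\beta\ge0\mid B^T\beta=b\}$ is a nonempty polytope. Linear programming duality gives
\begin{equation}\label{lp}
\max\{b^Tz\mid c+Bz\le0\}=\min_{\beta\in\Lambda}(-\beta^Tc)\qquad\forall c\in\R^q.
\end{equation}
In particular,
$$\ell(u):=\max\{a^Tu+b^Th\mid Au+Bh\le0\}=\min_{\beta\in\Lambda}g_\beta^Tu.$$
The first-order condition of \cite{MY} for the outer variable reads
\begin{equation}\label{fo}
\ell(u)\ge0\qquad\forall u\in T:=\{u\mid\nabla\phi\,u\le0\}.
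\end{equation}

Suppose that \eqref{fo} holds. The critical cone $C_{\min}:=\{u\in T\mid\ell(u)=0\}$ is then the union of the polyhedral cones $T\cap\{g_\beta\}^\perp$ over the vertices $\beta$ of $\Lambda$. Let $S:=C_{\min}\cap\Sp^{n-1}$. For $u\in S$ and $\beta\in\Lambda$, define
\begin{align*}
C(u)&:=\{h\mid Au+Bh\le0,\ a^Tu+b^Th=0\},\\
\Lambda(u)&:=\{\beta'\in\Lambda\mid g_{\beta'}^Tu=0\},\qquad
\Lambda_{\min}(\beta):=\{\alpha\ge0\mid g_\beta+\nabla\phi^T\alpha=0\}.
\end{align*}
All three sets are nonempty, the last by Farkas' lemma, and $\Lambda(u)$ is a face of $\Lambda$. We write $\nabla^2L(\alpha,\beta)[u,h]$ for the quadratic form in \eqref{intro}, and set
$$\Theta(u,h):=\min_{\beta\in\Lambda(u)}\ \max_{\alpha\in\Lambda_{\min}(\beta)}\nabla^2L(\alpha,\beta)[u,h].$$
The outer second-order condition of \cite[Theorem 5.2(b)]{MY} becomes
\begin{equation}\label{pw}
\forall u\in S\quad\exists h\in C(u):\quad\Theta(u,h)>0.
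\end{equation}

The next lemma rests on the standard duality for second-order tangent sets; cf.\ \cite{BS}. For $u\in S$, let
$$T^2(u):=\{d\mid\nabla\phi_i^Td+u^T\nabla^2\phi_iu\le0\text{ whenever }\nabla\phi_i^Tu=0\}.$$

\begin{lemma}\label{theta}
Let \eqref{fo} hold. For $u\in S$ and $\beta\in\Lambda(u)$,
\begin{equation}\label{dual}
\max_{\alpha\in\Lambda_{\min}(\beta)}\nabla^2L(\alpha,\beta)[u,h]=\nabla^2L_{\max}(\beta)[u,h]+\min_{d\in T^2(u)}g_\beta^Td.
\end{equation}
The extrema in \eqref{dual} and in the definition of $\Theta$ are attained, and $\Theta$ is lower semicontinuous on $S\times\R^m$.
\end{lemma}
\begin{proof}
MSCQ gives points $tu+\frac12t^2d_t\in X$ with $d_t$ bounded as $t\downarrow0$. Any cluster point of $d_t$ lies in $T^2(u)$. Each $\alpha\in\Lambda_{\min}(\beta)$ satisfies $\alpha^T\nabla\phi\,u=-g_\beta^Tu=0$, so it is supported on the indices that occur in $T^2(u)$. Hence \eqref{dual} is the duality relation between two feasible linear programs.

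The right-hand side of \eqref{dual} is concave in $\beta$, so its minimum over $\Lambda(u)$ is attained at a vertex of $\Lambda$. For a fixed vertex $\beta$, extend the left-hand side by $+\infty$ to those $u\in S$ with $g_\beta^Tu\ne0$. On a closed set this function is a supremum of continuous functions, and elsewhere it is $+\infty$, so it is lower semicontinuous. Finally, $\Theta$ is the minimum of these finitely many functions.
\end{proof}

\begin{proposition}[projection onto a moving polyhedron \cite{Yen}]\label{yen}
For a fixed matrix $G$, the projection of $z$ onto $\{h\mid Gh\le d\}$ is Lipschitz in $(z,d)$ on the set of pairs for which this polyhedron is nonempty.
\end{proposition}

We need two consequences. First, the projection $\Pi(u,z)$ of $z$ onto $C(u)$ is Lipschitz on $S\times\R^m$. Second, the least-norm solution $\sigma(c)$ of the maximization problem in \eqref{lp} is Lipschitz on $\R^q$, because the optimal value is Lipschitz in $c$. The map $\sigma$ is also positively homogeneous.

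\begin{proposition}[semialgebraic sets; see \cite{BPR}]\label{sa}
\leavevmode
\begin{itemize}
\item[(i)] (Tarski) The truth of a first-order sentence over the reals with real algebraic coefficients is decidable. The connected components of a set defined by such a formula are computable.
\item[(ii)] (Hardt) If $S$ and $U\subseteq S\times\R^r$ are semialgebraic, then $S$ has a finite partition into connected semialgebraic sets $S_i$ such that $U\cap(S_i\times\R^r)$ is semialgebraically homeomorphic, over $S_i$, to a product $S_i\times W_i$.
\end{itemize}
\end{proposition}

For real algebraic data the partition in (ii) is computable. Indeed, (ii) holds over the field of real algebraic numbers, so one can enumerate candidate trivializations, test them by (i), and split the base sets into components.

\section{Concepts of response for the minimax problem}\label{sec3}
\begin{definition}[response and defence]
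A \emph{response} is a map $y(\cdot)$ on a neighbourhood of $\bar x$ in $X$ with $y(\bar x)=\bar y$ and $y(x)\in Y(x)$. Responses $y^1,\dots,y^N$ \emph{defend} $(\bar x,\bar y)$ with modulus $\mu\ge0$ if
$$\max_{1\le j\le N}f(x,y^j(x))\ge f(\bar x,\bar y)+\mu\|x-\bar x\|^2\qquad\text{for all }x\in X\text{ near }\bar x.$$
They defend it \emph{with growth} if $\mu>0$ is possible.
\end{definition}

Under Assumption \ref{ass}, a calm local minimax point is thus a point defended by one response that is calm at $\bar x$. This agrees with \cite[Definition 3.1]{MY}: take $\delta=\|x-\bar x\|$ there in one direction, and the radius function $\tau(\delta)=\kappa\delta$ in the other.

\begin{definition}[Lipschitz local minimax point]
The pair $(\bar x,\bar y)$ is a \emph{Lipschitz local minimax point} (with growth) if one Lipschitz response defends it (with growth).
\end{definition}

A point defended by finitely many Lipschitz responses is a calm local minimax point, since one may use the best of them at each $x$.

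\section{Optimality conditions for Lipschitz responses}\label{sec4}
We first turn directions into feasible responses. An arbitrary correction of infeasibility could lose a second-order amount of the objective, so we correct by solving \eqref{lp}.

\begin{lemma}[from directions to responses]\label{lift}
Let \eqref{fo} hold, and let $h^1,\dots,h^N:S\to\R^m$, $N\ge1$, be Lipschitz maps with
$$h^j(u)\in C(u)\ \ \forall j,\qquad\max_j\Theta(u,h^j(u))>0\qquad\forall u\in S.$$
Then $N$ Lipschitz responses defend $(\bar x,\bar y)$ with growth.
\end{lemma}
\begin{proof}
{\bf Step 1: construction.} Fix $j$ and omit it from the notation. Extend $h$ to a Lipschitz map on $\Sp^{n-1}$, taking $h=0$ if $S$ is empty. Its positively homogeneous extension to $\R^n$ is Lipschitz. For a constant $\kappa>0$, put
$$z(x):=\sigma\big(\varphi(x,h(x))\big),\qquad y(x):=h(x)+z(x)+\kappa\|x\|\|z(x)\|e.$$
These maps are Lipschitz near $0$ and vanish at $0$.

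Let $d:=y(x)-h(x)$. For small $x$ we have $\|d\|\le2\|z(x)\|$. On the segment from $(x,h(x))$ to $(x,y(x))$, the gradients of $f$ and $\varphi_i$ then differ by $O(\|x\|)$ from their values at the origin. Hence there is $\kappa_0>0$, independent of $\kappa$, such that for small $x$,
\begin{align*}
\varphi(x,y(x))&\le\varphi(x,h(x))+Bd+\kappa_0\|x\|\|z(x)\|\mathbf 1,\\
f(x,y(x))&\ge f(x,h(x))+b^Td-\kappa_0\|x\|\|z(x)\|.
\end{align*}
Take $\kappa=\kappa_0$. Since $\varphi(x,h(x))+Bz(x)\le0$ and $Be\le-\mathbf 1$, the first line gives $y(x)\in Y(x)$. The second line and \eqref{lp} give, for some $\kappa_1$,
\begin{equation}\label{low}
f(x,y(x))\ge\min_{\beta\in\Lambda}L_{\max}(x,h(x),\beta)-\kappa_1\|x\|\|z(x)\|.
\end{equation}

{\bf Step 2: growth.} Suppose that $y^1,\dots,y^N$ do not defend the origin with growth. Then there are $x_k\in X$ with $t_k:=\|x_k\|\downarrow0$, $x_k/t_k\to u\in T$, and $f(x_k,y^j(x_k))\le o(t_k^2)$ for all $j$. Along a subsequence, the minimum in \eqref{low} for the $j$th response is attained at a fixed vertex $\beta^j$. Thus
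\begin{equation}\label{seq}
L_{\max}(x_k,h^j(x_k),\beta^j)\le o(t_k^2)+\kappa_1t_k\|z^j(x_k)\|.
\end{equation}
Dividing by $t_k$ gives $g_{\beta^j}^Tu\le0$. By \eqref{fo}, it follows that $u\in S$ and $\beta^j\in\Lambda(u)$.

Since $h^j(u)\in C(u)$, the vector $0$ solves \eqref{lp} for $c=Au+Bh^j(u)$. Therefore
$$z^j(x_k)/t_k\to\sigma(Au+Bh^j(u))=0,$$
and the right-hand side of \eqref{seq} is $o(t_k^2)$. For any $\alpha\in\Lambda_{\min}(\beta^j)$, add $\alpha^T\phi(x_k)\le0$ to the left-hand side. The function $L(\cdot,\cdot,\alpha,\beta^j)$ has zero value and gradient at the origin, so Taylor's formula gives $\nabla^2L(\alpha,\beta^j)[u,h^j(u)]\le0$. Hence $\Theta(u,h^j(u))\le0$ for every $j$, a contradiction.
\end{proof}

\begin{theorem}[no-gap conditions for Lipschitz local minimax points]\label{nogap}
\leavevmode
\begin{itemize}
\item[(a)] If a Lipschitz response defends $(\bar x,\bar y)$ with modulus $\mu\ge0$, then \eqref{fo} holds and there is a Lipschitz map $h$ on $S$ with $h(u)\in C(u)$ and $\Theta(u,h(u))\ge2\mu$.
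\item[(b)] The pair $(\bar x,\bar y)$ is a Lipschitz local minimax point with growth if and only if \eqref{fo} holds and there is a continuous map $h$ on $S$ with
\begin{equation}\label{cont}
h(u)\in C(u),\qquad\Theta(u,h(u))>0\qquad\forall u\in S.
\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}
(a) Extend the response to a Lipschitz map $y$ on $\R^n$. By the Arzel\`a--Ascoli theorem, there are $t_k\downarrow0$ such that $y(t_k\,\cdot)/t_k$ converges locally uniformly to a Lipschitz map $h$. In particular,
\begin{equation}\label{blow}
x_k/t_k\to u\quad\Longrightarrow\quad y(x_k)/t_k\to h(u).
\end{equation}
For $u\in T$, MSCQ provides such a sequence in $X$. Feasibility and defence then give $Au+Bh(u)\le0$ and $a^Tu+b^Th(u)\ge0$. This proves \eqref{fo}, and also $h(u)\in C(u)$ for $u\in S$.

Fix $u\in S$, $\beta\in\Lambda(u)$ and $d\in T^2(u)$. Since $\phi(tu+\frac12t^2d)\le o(t^2)\mathbf 1$, MSCQ gives points $x_k=t_ku+\frac12t_k^2d+o(t_k^2)$ in $X$. By \eqref{blow},
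$$\mu\|x_k\|^2\le L_{\max}(x_k,y(x_k),\beta)=\tfrac12t_k^2\big(g_\beta^Td+\nabla^2L_{\max}(\beta)[u,h(u)]\big)+o(t_k^2).$$
Divide by $t_k^2/2$, pass to the limit, minimize over $d$ and $\beta$, and apply \eqref{dual}.

(b) Necessity follows from (a). Conversely, the set of $(u,z)\in S\times\R^m$ with $\Theta(u,\Pi(u,z))>0$ is relatively open by Lemma \ref{theta}, and it contains the compact graph of $h$. It therefore contains the graph of a Lipschitz uniform approximation $\tilde h$ of $h$. Apply Lemma \ref{lift} to $u\mapsto\Pi(u,\tilde h(u))$.
\end{proof}

Property \eqref{blow} is what allows one $h$ to serve all multipliers $\beta$. Calmness does not ensure this.

\begin{example}\label{ex}
Let $X=\{x\in\R^3\mid x_2\ge0,\ x_3\ge0,\ x_2+x_3\ge x_1^2\}$, $y=(w,s)$, and
$$f=s-\tfrac14x_1^2-\tfrac12(w^2+s^2),\qquad\varphi=(s-x_2-x_1w,\ s-x_3+x_1w).$$
Assumption \ref{ass} holds at the origin. For $x\in X$, choose $t\in[-\frac12,\frac12]$ with $x_2\ge(\frac12-t)x_1^2$ and $x_3\ge(\frac12+t)x_1^2$. Then $(tx_1,\frac12x_1^2)\in Y(x)$ gives $f\ge\frac18(x_1^2-x_1^4)$, so the origin is a calm local minimax point.

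For $u=(1,0,0)$ we have $C(u)=\R\times\{0\}$. The multipliers $\beta=(1,0)$ and $\beta=(0,1)$ both lie in $\Lambda(u)$ and both force $\alpha_3=0$. At $h=(w,0)$ they give the values $-\frac12-w^2\pm2w$. Hence $\Theta(u,\cdot)\le-\frac12$ on $C(u)$, and no Lipschitz response defends the origin.

Consequently the outer necessary condition in \cite[Theorem 5.2(a)]{MY}, with $h$ chosen before $\beta$, can fail at a calm local minimax point. By Theorem \ref{nogap}(a), it holds at every Lipschitz one.
\end{example}

We next show what the pointwise condition provides by itself.

\begin{theorem}[finitely many Lipschitz responses]\label{many}
If \eqref{fo} and \eqref{pw} hold, then $N:=\max\{1,\dim C_{\min}\}\le n$ Lipschitz responses defend $(\bar x,\bar y)$ with growth.
\end{theorem}
\begin{proof}
If $S$ is empty, apply Lemma \ref{lift} directly. Otherwise $S$ is homeomorphic to a compact polyhedron of dimension $N-1$, and it is covered by the relatively open sets
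$$V_z:=\{u\in S\mid\Theta(u,\Pi(u,z))>0\},\qquad z\in\R^m.$$
We use the classical colouring argument of dimension theory. Take the barycentric subdivision of a triangulation of $S$, and give colour $j$ to the barycentres of the $(j-1)$-dimensional simplices. For each vertex $v$ of the subdivision, let $F_v$ be the set of points whose largest barycentric coordinate is that of $v$, with ties allowed. These compact sets cover $S$. Sets of the same colour are disjoint, because their vertices are not adjacent.

If the triangulation is fine enough, each $F_v$ lies in some $V_{z_v}$. For each colour $j$, choose a Lipschitz map $z^j$ equal to $z_v$ on every $F_v$ of that colour. Lemma \ref{lift} applies to $h^j(u):=\Pi(u,z^j(u))$.
\end{proof}

Only the nonconcave inner directions can obstruct a continuous choice. Define the \emph{nonconcavity rank} $\nu$ as the least integer for which some $E\in\R^{\nu\times m}$ satisfies
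\begin{equation}\label{rank}
h^T\nabla^2_{yy}L_{\max}(\beta)h\le\|Eh\|^2\qquad\forall h\in\{b\}^\perp,\ \forall\beta\in\Lambda.
\end{equation}

\begin{proposition}[reduction to the nonconcave directions]\label{red}
One has $\nu\le m-1$. If \eqref{fo} holds, the set
$$U:=\{(u,w)\in S\times\R^\nu\mid\exists h\in C(u):\ \Theta(u,h)>\|Eh-w\|^2\}$$
is open in $S\times\R^\nu$, and \eqref{cont} has a continuous solution if and only if $U$ has a section.
\end{proposition}
\begin{proof}
If $b\ne0$, the rows of $E$ can be taken to be large multiples of a basis of $\{b\}^\perp$. If $b=0$, then $\Lambda=\{0\}$. Moreover $te\in Y(0)$ for small $t>0$, so $e^T\nabla^2_{yy}f\,e\le0$. Thus $\nabla^2_{yy}f$ has at most $m-1$ positive eigenvalues. In both cases $\nu\le m-1$.

If $h_0$ witnesses $(u_0,w_0)\in U$, then $\Pi(u,h_0)$ witnesses $(u,w)\in U$ for all nearby $(u,w)$, by lower semicontinuity of $\Theta$. Hence $U$ is open.

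A continuous solution $h$ of \eqref{cont} gives the section $Eh$. Conversely, along a section $w$ we have just found local continuous witnesses. The set $C(u)$ is parallel to a subset of $\{b\}^\perp$, so \eqref{dual} and \eqref{rank} show that $h\mapsto\Theta(u,h)-\|Eh-w(u)\|^2$ is concave on $C(u)$. A partition of unity, used as in \cite{Mic}, therefore combines the local witnesses into a continuous solution of \eqref{cont}.
\end{proof}

Taking $\nu=0$ identifies exactly what the condition of \cite{MY} characterizes for concave inner problems.

\begin{corollary}[concave inner problems]
Suppose that $\nu=0$, as happens when $f(\bar x,\cdot)$ is concave and each $\varphi_i(\bar x,\cdot)$ is convex. Then $(\bar x,\bar y)$ is a Lipschitz local minimax point with growth if and only if \eqref{fo} and \eqref{pw} hold.
\end{corollary}

\section{Linearly constrained systems}\label{sec5}
Given $c_1,\dots,c_q\in\mathbb Q^{n+r}$, put $\gamma(x,w):=\max_i\langle c_i,(x,w)\rangle$. With $y=(w,s)\in\R^r\times\R$, $r\ge1$, consider
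\begin{equation}\label{Q}
\min_{x\in\R^n}\ \max_{(w,s):\ s\ge\gamma(x,w)}\ \|x\|^2+\|w\|^2-s^2.
\end{equation}
The constraint stands for $q$ linear inequalities. We always include among the $c_i$ the coordinate vectors multiplied by $\pm\frac12$, so that $\gamma>0$ away from the origin.

\begin{lemma}[realization of selection problems]\label{real}
Let $K\subseteq O\subseteq\Sp^{n-1}\times\R^r$, where $O$ is open and $K$ is compact with nonempty fibres. Let $\widehat O:=\{(tu,tw)\mid t>0,\ (u,w)\in O\}$. The $c_i$ can be chosen so that
\begin{gather}
\gamma(u,w)<\|(u,w)\|\qquad\forall(u,w)\in K,\label{in}\\
(x,w)\ne0,\ \ \gamma(x,w)\le\|(x,w)\|\quad\Longrightarrow\quad(x,w)\in\widehat O.\label{out}
\end{gather}
They are computable if $K$ and $O$ are given by first-order formulas with rational coefficients. At the origin, problem \eqref{Q} has the following properties.
\begin{itemize}
\item[(i)] Assumption \ref{ass}, \eqref{fo} and \eqref{pw} hold. So does the inner second-order sufficient condition, namely $f(0,h)<0$ for $h\in Y(0)\setminus\{0\}$.
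\item[(ii)] If $K$ has a section, the origin is a Lipschitz local minimax point with growth.
\item[(iii)] If a continuous response defends the origin, then $O$ has a section.
\end{itemize}
\end{lemma}
\begin{proof}
Let $Z$ be the set of unit vectors outside the open cone $\widehat O$, and let $K':=\{z/\|z\|\mid z\in K\}$. These sets are compact and disjoint. Hence there is $\theta\in(0,1)$ with $\langle z,z'\rangle<\theta$ for all $z\in Z$ and $z'\in K'$. For $z\in Z$, a rational vector $c$ close to $z/\theta$ satisfies $\langle c,\cdot\rangle>1$ near $z$ and $\langle c,\cdot\rangle<1$ on $K'$. Finitely many such neighbourhoods cover $Z$. This gives \eqref{in} and \eqref{out}, and adjoining the halved coordinate vectors preserves both. To compute the $c_i$, enumerate finite lists of rational vectors and test them by Proposition \ref{sa}(i).

(i) MFCQ holds in the direction of increasing $s$. By \eqref{out}, $\gamma(0,w)>\|w\|$ for $w\ne0$, so $f(0,\cdot)<0$ on $Y(0)\setminus\{0\}$. Since $\nabla f=0$, we have $\Lambda=\{0\}$, $\ell=0$, $S=\Sp^{n-1}$, $C(u)=Y(u)$ and $\Theta=2f$. For $w\in K_u$, the direction $h=(w,\gamma(u,w))$ satisfies $f(u,h)>0$ by \eqref{in}.

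(ii) A section of $K$ makes this direction continuous in $u$. Apply Theorem \ref{nogap}(b).

(iii) A defending response $(w(x),s(x))$ satisfies $\gamma(x,w(x))\le s(x)\le\|(x,w(x))\|$. By \eqref{out}, $u\mapsto w(tu)/t$ is a section of $O$ for small $t>0$.
\end{proof}

\begin{proposition}[sharpness of Theorem \ref{many}]\label{sharp}
For every $n$ there is a problem \eqref{Q} with $m=2$ that satisfies Lemma \ref{real}(i) and whose origin cannot be defended by fewer than $n$ continuous responses.
\end{proposition}
\begin{proof}
Since $\Sp^{n-1}$ has covering dimension $n-1$, there is $\varepsilon>0$ such that, in every finite cover by closed sets of diameter less than $\varepsilon$, some point belongs to $n$ sets \cite{HW}. Choose a finite closed cover $\{F_i\}$ and open sets $V_i\supseteq F_i$ of diameter less than $\varepsilon$. Apply Lemma \ref{real} to
$$K=\bigcup_iF_i\times\{i\},\qquad O=\bigcup_iV_i\times(i-\tfrac13,i+\tfrac13).$$
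Suppose that continuous responses $y^j=(w^j,s^j)$, $j=1,\dots,N$, defend the origin. For small $t>0$, consider the closed sets
$$E_{ij}:=\{u\in\Sp^{n-1}\mid f(tu,y^j(tu))\ge0,\ |w^j(tu)/t-i|\le\tfrac13\}.$$
By \eqref{out}, they cover the sphere and $E_{ij}\subseteq V_i$. For fixed $j$ they are disjoint. Hence $N\ge n$.
\end{proof}

We now construct undecidable selection problems with $n=3$ and $r=2$, using the following facts about braids \cite[Chapter 1]{Bir}. Let $\mathcal C$ be the space of ordered six-tuples $\mathbf p$ of distinct points in the open unit disc. Fix a base tuple $\mathbf p^0$ and the point $o:=(2,0)$. The group $F:=\pi_1(\R^2\setminus\mathbf p^0,o)$ is free on standard loops $\xi_1,\dots,\xi_6$. The space
$$\mathcal E:=\{(\mathbf p,w)\in\mathcal C\times\R^2\mid w\notin\mathbf p\}$$
is a locally trivial bundle over $\mathcal C$. The section $\mathbf p\mapsto(\mathbf p,o)$ identifies $\pi_1(\mathcal E)$ with $F\rtimes P_6$, where $P_6=\pi_1(\mathcal C)$ is the pure braid group. The action $\eta(g):=\eta g\eta^{-1}$ of $P_6$ on $F$ is Artin's action. It is faithful and sends each $\xi_j$ to a conjugate of $\xi_j$ in $F$. The subgroup $P_3\times P_3$, which braids the first three and the last three points separately, preserves both factors of
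$$F=\langle\xi_1,\xi_2,\xi_3\rangle*\langle\xi_4,\xi_5,\xi_6\rangle.$$

The group $P_3$ contains a free group $F_2$ of rank two. By Mihailova's theorem \cite{Mih}, there is a finitely generated subgroup $H\le F_2\times F_2\le P_3\times P_3$ such that no algorithm decides whether a given $\psi\in F_2\times F_2$ belongs to $H$. Such subgroups were applied to braid groups in \cite{Mak} and to orbit problems in \cite{BMV}.

Fix generators $\eta_1,\dots,\eta_J$ of $H$ with $\eta_1\cdots\eta_J=1$, adding one generator if necessary. Put
$$v:=\xi_1\xi_4\xi_2\xi_5\xi_3\xi_6,\qquad M:=36J+91,\qquad\eta_{J+1}:=v^M,\qquad\eta_{J+2}:=\psi(v)^{-M}.$$
For $\eta\in F\rtimes P_6$, write $\eta^F:=\{g\eta g^{-1}\mid g\in F\}$.

\begin{lemma}\label{group}
We have $\psi\in H$ if and only if $1\in\eta_1^F\eta_2^F\cdots\eta_{J+2}^F$.
\end{lemma}
\begin{proof}
{\bf Step 1: the case $\psi\in H$.} Let $g\in F$ and $\eta\in P_6$. The set $\eta^F$ is invariant under conjugation by $F$, so $\eta^Fg^F=g^F\eta^F$. Every element of $\eta^F$ lies in $F\eta$ and therefore conjugates $g^F$ onto $\eta(g)^F$. Hence
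$$\eta^Fg^F=\eta(g)^F\eta^F=\eta^F\eta(g)^F.$$
Moving $g^F$ next to $\eta_i^F$ and back, we see that the set $\eta_1^F\cdots\eta_J^Fg^F$ is unchanged when $g$ is replaced by $\eta_i(g)$, $i\le J$. This set thus depends only on the $H$-orbit of $g$. For $g=v^M$ it contains $\eta_1\cdots\eta_J\,\psi(v)^M=\eta_{J+2}^{-1}$, as required.

{\bf Step 2: an invariant counting function.} We adapt the construction of \cite{Bro}; see \cite{Kar} for related invariant functions on free products. Each $g\in F$ has a unique normal form as a product of \emph{syllables}, that is, nontrivial elements taken alternately from the two free factors. Let $k(g)$ be the number of blocks of six consecutive syllables whose product lies in $\{\eta(v)\mid\eta\in H\}$. Put $\chi(g):=k(g)-k(g^{-1})$. Since $H$ acts syllable by syllable,
\begin{equation}\label{inv}
\chi(g^{-1})=-\chi(g),\qquad\chi(\eta(g))=\chi(g)\quad\forall\eta\in H.
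\end{equation}
We claim that
\begin{equation}\label{defect}
|\chi(gg')-\chi(g)-\chi(g')|\le18\qquad\forall g,g'\in F.
\end{equation}
Cancelling as many whole syllables as possible gives concatenations of normal forms
$$g=g_1\,s\,g_2,\qquad g'=g_2^{-1}\,s'\,g_3,\qquad gg'=g_1\,(ss')\,g_3,$$
where $s,s',ss'$ are either all syllables or all empty. In each concatenation, at most six blocks lie in neither outer part, and the same holds for its inverse. So $\chi$ of each concatenation differs by at most $6$ from the sum of its values on the two outer parts. Together with $\chi(g_2^{-1})=-\chi(g_2)$, this proves \eqref{defect}.

The syllables of $\psi(v)^{\pm M}$ are the elements $\psi(\xi_j)^{\pm1}$, which are conjugate to $\xi_j^{\pm1}$. A counted block must begin with a conjugate of $\xi_1$. Thus only the $M$ blocks $\psi(v)$ in $\psi(v)^M$ can count. Moreover, $\psi(v)=\eta(v)$ forces $\psi(\xi_j)=\eta(\xi_j)$ for all $j$, and hence $\psi=\eta$. Consequently
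\begin{equation}\label{values}
\chi(v^M)=M,\qquad\chi(\psi(v)^{-M})=0\quad\text{if }\psi\notin H.
\end{equation}

{\bf Step 3: the case $\psi\notin H$.} Suppose that $\prod_{i=1}^{J+2}a_i\eta_ia_i^{-1}=1$ with $a_i\in F$. Let $\theta_i:=\eta_1\cdots\eta_i$ for $0\le i\le J$, so that $\theta_0=\theta_J=1$. Moving the braids to the right gives
$$1=\Big(\prod_{i=1}^J\theta_{i-1}(a_i)\,\theta_i(a_i^{-1})\Big)\,a_{J+1}\,v^M\,a_{J+1}^{-1}\,a_{J+2}\,\psi(v)^{-M}\,a_{J+2}^{-1}.$$
This is a product of $2J+6$ elements of $F$. By \eqref{inv} and \eqref{values}, their $\chi$-values sum to $M$. Since $\chi(1)=0$, \eqref{defect} yields $M\le18(2J+5)=M-1$, a contradiction.
\end{proof}

\begin{lemma}\label{top}
From $\psi\in F_2\times F_2$ one can compute first-order formulas with rational coefficients for a compact set $K_\psi\subseteq\Sp^2\times3\B$ with nonempty fibres and an open set $O_\psi\subseteq\Sp^2\times\R^2$ containing it, such that:
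\begin{itemize}
\item[(i)] if $\psi\in H$, then $K_\psi$ has a section;
\item[(ii)] if $O_\psi$ has a section, then $\psi\in H$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\Sigma$ be $\Sp^2$ with the interiors of disjoint closed discs $D_1,\dots,D_{J+2}$ removed. Join a base point $u_0$ to their boundaries by arcs that meet only at $u_0$. Let $t_i$ be the loop that follows the $i$th arc, goes around $\partial D_i$, and returns. Order and orient these loops so that cutting $\Sigma$ along the arcs gives a disc with boundary $t_1\cdots t_{J+2}$.

Since $\eta_1\cdots\eta_J=1$, there is a continuous map $\mathbf p:\Sigma\to\mathcal C$ that represents $\eta_i$ on $\partial D_i$ for $i\le J$, and equals $\mathbf p^0$ on the arcs and on the last two circles. Fix loops in $3\B$ representing $\xi_1,\dots,\xi_6$. Define $\omega:\partial\Sigma\to3\B$ to be $o$ on the first $J$ circles. On the last two, let it be the concatenations of the fixed loops that spell $\eta_{J+1}$ and $\eta_{J+2}$. Then $(\mathbf p,\omega)$ represents $\eta_i\in\pi_1(\mathcal E)$ on every $\partial D_i$.

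Choose a rational $\varepsilon\in(0,1)$ such that the closed $\varepsilon$-discs about the points of $\mathbf p(u)$ are disjoint for every $u$, and the six fixed loops stay at distance at least $\varepsilon$ from $\mathbf p^0$. Take smaller concentric discs $D_i'\subseteq\operatorname{int}D_i$, and let $\Sigma'\supseteq\Sigma$ be the complement of their interiors. Extend $\mathbf p$ and $\omega$ over the intervening annuli, keeping them constant along radii. Extend $\omega$ over each $D_i'$ by coning to $0$. Put
\begin{align*}
K_\psi:={}&\{(u,w)\in\Sigma\times3\B\mid\dist(w,\mathbf p(u))\ge\varepsilon\}\cup\{(u,\omega(u))\mid u\in\textstyle\bigcup_iD_i\},\\
O_\psi:={}&\{(u,w)\mid w\notin\mathbf p(u)\text{ if }u\in\Sigma',\ \text{ and }\|w-\omega(u)\|<\varepsilon\text{ if }u\in\partial\Sigma'\}.
\end{align*}
The first set is compact with nonempty fibres. The second is open and contains the first.

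To obtain formulas, identify $\Sp^2$ radially with the surface of a cube. Take the discs to be squares, and choose the arcs, $\mathbf p|_\Sigma$ and the six loops piecewise linear with rational data. These choices and $\varepsilon$ are made once. Only $\omega$ depends on $\psi$, and it is computed from the word $\psi(v)^{-M}$.

(i) By Lemma \ref{group}, $\prod_ia_i\eta_ia_i^{-1}=1$ for some $a_i\in F$. Set $w=\omega$ on $\partial\Sigma$. On the $i$th arc, let $w$ trace a loop representing $a_i$. Then $(\mathbf p,w)$ maps the boundary of the cut disc to a null-homotopic loop in $\mathcal E$. The pullback of $\mathcal E$ to this disc is a trivial bundle, and its fundamental group $F$ injects into $\pi_1(\mathcal E)$. Hence $w$ extends over the disc, and thus over $\Sigma$, with $w(u)\notin\mathbf p(u)$.

Push $w(u)$ radially out of the open $\varepsilon$-discs about $\mathbf p(u)$, and then project onto $3\B$. These operations are continuous and leave the boundary values unchanged. Together with $\omega$ on the $D_i$, we obtain a section of $K_\psi$.

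(ii) A section $w$ of $O_\psi$ gives a map $(\mathbf p,w):\Sigma'\to\mathcal E$. Prolonging the arcs radially gives loops $t_i'$ around $\partial D_i'$ whose product is trivial in $\pi_1(\Sigma')$. The prolonged arcs are mapped into the fibre over $\mathbf p^0$. For $u\in\partial D_i'$, the segment from $w(u)$ to $\omega(u)$ misses $\mathbf p(u)$. It gives a homotopy from $(\mathbf p,w)$ to $(\mathbf p,\omega)$ on that circle, during which the endpoint of the arc stays in the same fibre. After joining $o$ to $w(u_0)$ within this fibre, the image of $t_i'$ therefore lies in $\eta_i^F$. Lemma \ref{group} gives $\psi\in H$.
\end{proof}

\begin{theorem}[undecidability in $3+3$ variables]\label{undec}
There is a computable family of problems \eqref{Q} with $n=m=3$ such that:
\begin{itemize}
\item[(a)] every member satisfies Lemma \ref{real}(i), and its origin is a calm local minimax point with $\kappa=5$;
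\item[(b)] in every member, either a Lipschitz response defends the origin with growth, or no continuous response defends it at all, and no algorithm decides which case occurs;
\item[(c)] no computable function on the family bounds, for all members in the first case, the infimum of the Lipschitz constants of defending responses.
\end{itemize}
\end{theorem}
\begin{proof}
Apply Lemma \ref{real} to $K_\psi\subseteq O_\psi$. For $(u,w)\in K_\psi$ we have $\|w\|\le3$ and $0\le\gamma(u,w)<\sqrt{10}$. Answering $tu$ by $t(w,\gamma(u,w))$ proves (a). By Lemmas \ref{real} and \ref{top}, the first case of (b) occurs when $\psi\in H$, and the second when $\psi\notin H$. This proves (b).

For (c), suppose that such a bound is computable, and let $R$ be a positive integer exceeding it. Consider $R$-Lipschitz maps $h:\Sp^2\to R\B$ with
$$h(u)\in Y(u),\qquad f(u,h(u))\ge0.$$
If $\psi\in H$, one exists, of the form $h(u)=y(tu)/t$. If $\psi\notin H$, none exists, because its $w$-component would be a section of $O_\psi$.

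In the latter case these requirements are already inconsistent on a finite set of rational points of $\Sp^2$. Otherwise compactness of $R\B$ would give a solution on all rational points, which are dense, and it would extend by continuity. Inconsistency on a given finite set is decidable by Proposition \ref{sa}(i). Searching for such a set while enumerating the elements of $H$ would therefore decide whether $\psi\in H$, which is impossible.
\end{proof}

If $m$ may vary, the coupling can be moved into the objective. Of the Jacobian uniqueness conditions, only strict complementarity is then lost.

\begin{corollary}[nonnegativity constraints]
The statement of Theorem \ref{undec}(b) also holds for a computable family with $X=\R^3$, $Y(x)\equiv\R^m_+$ and $f$ a rational quadratic form, where $m$ is part of the input. Every member satisfies the conditions in Lemma \ref{real}(i) and the linear independence constraint qualification.
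\end{corollary}
\begin{proof}
Take $\gamma$ from Theorem \ref{undec}. Compute a rational matrix $G$ with nonzero columns such that $G\R^m_+=\{(x',w,s)\mid s\ge\gamma(x',w)\}$. Each column has positive last entry. For $y\ge0$, write $(x',w,s)=Gy$ and put
$$f_R(x,y):=\|x'\|^2+\|w\|^2-s^2-R\|x-x'\|^2.$$
For all large $R$,
\begin{equation}\label{pen}
(x,y)\ne0,\ \ y\ge0,\ \ f_R(x,y)\ge0\quad\Longrightarrow\quad(x,w)\in\widehat O_\psi.
\end{equation}
Otherwise, unit counterexamples with $R\to\infty$ would have a cluster point with $x=x'$, $\gamma(x,w)\le s\le\|(x,w)\|$ and $(x,w)\notin\widehat O_\psi$. By \eqref{out}, $(x,w)=0$. Then $s=0$ and $y=0$, a contradiction. A suitable integer $R$ is found by Proposition \ref{sa}(i).

Taking $x=0$ in \eqref{pen} gives the inner second-order sufficient condition. Choosing $Gy=(u,w,\gamma(u,w))$ with $(u,w)\in K_\psi$ gives \eqref{pw}. Along a section of $K_\psi$, the least-norm such $y\ge0$ is continuous by Proposition \ref{yen}, so Theorem \ref{nogap}(b) applies. Conversely, a continuous defending response gives a section of $O_\psi$ by \eqref{pen}. Lemma \ref{top} completes the proof.
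\end{proof}

\section{Polynomial systems}\label{sec6}
We finally show that neither dimension in Theorem \ref{undec} can be lowered, even for nonlinear data. Let $\mathrm{LIP}(n,m)$ be the following problem. The input consists of polynomials $f,\phi,\varphi$ with rational coefficients and a rational pair $(\bar x,\bar y)\in\R^n\times\R^m$ known to satisfy Assumption \ref{ass}. The question is whether $(\bar x,\bar y)$ is a Lipschitz local minimax point with growth.

\begin{theorem}[the decidable dimensions]\label{dich}
$\mathrm{LIP}(n,m)$ is decidable if and only if $\min\{n,m\}\le2$. More precisely, one algorithm solves all instances with $n\le2$ or $\nu\le1$, whereas no algorithm solves all instances with $n=m=3$ and $\nu=2$.
\end{theorem}
\begin{proof}
The problems in Theorem \ref{undec} have $\nu=2$. For larger $n$ and $m$, add unconstrained variables $x'',y''$ and the term $\|x''\|^2-\|y''\|^2$. This does not change the answer: take $y''=0$ in one direction, and restrict to $x''=0$ in the other.

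Since $\nu\le m-1$, it remains to treat $n\le2$ or $\nu\le1$. By Proposition \ref{sa}(i), we can test \eqref{fo}, and we answer no if it fails. Otherwise we compute $\nu$, a real algebraic matrix $E$ satisfying \eqref{rank}, and formulas for $S$ and the set $U$ of Proposition \ref{red}. By that proposition and Theorem \ref{nogap}, we must decide whether $U$ has a section.

Compute a partition $\{S_i\}$ as in Proposition \ref{sa}(ii). Call $W\subseteq U$ a \emph{branch} if it consists of exactly one connected component of $U\cap(S_i\times\R^\nu)$ for each $i$. There are finitely many branches, possibly none, and they are computable. By the product structure, each fibre $W_u$ is a connected component of $U_u$. Openness is a first-order property, so it suffices to prove that
$$U\text{ has a section}\quad\Longleftrightarrow\quad\text{some branch is open in }S\times\R^\nu.$$

Let $w$ be a section. Its graph over each $S_i$ is connected, so its whole graph lies in a branch $W$. Given $(u_0,w_0)\in W$, join $w(u_0)$ to $w_0$ by a path in $U_{u_0}$. Since $U$ is open, a small connected neighbourhood of this path lies in $U_u$ and contains $w(u)$ for all $u$ near $u_0$. It then lies in $W_u$. Hence $W$ is open.

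Conversely, an open branch $W$ has a constant section near every point of $S$. If $\nu\le1$, its fibres are convex, and a partition of unity gives a global section. If $n\le2$, divide $S$ into finitely many isolated points and closed arcs, each carrying a constant section. At a common endpoint $u_0$ of two arcs, join the two constants by a path in $W_{u_0}$. This path lies in $W_u$ for all $u$ near $u_0$, so it can be traversed over a short subarc. Doing this at every common endpoint gives a section.
\end{proof}

\section{Concluding Remarks}\label{sec7}
The second-order sufficient condition of \cite{MY} always supplies $n$ Lipschitz responses. It supplies a single one with growth exactly when its inner direction can be chosen continuously, and this becomes undecidable as soon as both players have three variables. Our undecidability result holds with or without growth. The characterization and the algorithm require growth, and we have not determined whether Lipschitz local minimax points without growth can be recognized when $\min\{n,m\}\le2$.

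\end{document}
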